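# Towards Understanding Why Mask Reconstruction Pretraining Beats Supervised Learning on the Same Data: An Exponential Separation for Every Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Mask-reconstruction pretraining (MRP) followed by fine-tuning often beats end-to-end supervised learning (SL), even when both use the same images and SL sees every label. Existing proofs compare MRP with one particular supervised network. They leave open whether a better architecture, a better regularizer, or masking as data augmentation would close the gap. We give lower bounds that allow all three.

On multi-view data with up to $n$ relevant features, a masked autoencoder trained by gradient descent and fine-tuned with one label reaches test risk $\varepsilon$ from $O(n\log(n/\varepsilon))$ images. Every regularized loss minimizer and every fixed-temperature Gibbs posterior, over any hypothesis class, needs $\Omega(n/\varepsilon)$ labeled images. Here risk is the learner's own criterion, such as classification error, margin error or cross-entropy. The cause is a distribution-free law: a learner of this kind with $N$ samples and test risk $L$ responds on average to only $O(NL\log N)$ subpopulations of its data.

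The gap can also be computational. If learning parity with noise is hard, finite-precision gradient training that quickly fits the easy images stays at chance on single-view images for any polynomial time. On the same data, MRP approaches the Bayes error.

## 1 Introduction

Self-supervised learning (SSL) trains a network on a pretext task built from unlabeled inputs, and then adapts it to a downstream task. The usual explanation of its success is that unlabeled data are plentiful. That explanation is incomplete for mask-reconstruction pretraining (MRP). MAE (He et al., 2022) pretrains and fine-tunes on the same ImageNet images, and still outperforms supervised learning (SL) from scratch.

Pan, Zhou and Yan (2023) studied this effect in the multi-view model of Allen-Zhu and Li (2020). In their analysis, MRP captures every feature of a class, while a supervised two-layer network captures one and fails on about half of the single-view images. However, that baseline is easy to repair. Ensembling recovers the missing features (Allen-Zhu and Li, 2020), and masking augmentation helps in related models (Wager et al., 2014; Oh and Yun, 2024). So the central question remains: *on the same data, does reconstruction give something that no choice of supervised architecture or regularizer can give?*

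**Contributions.** We answer yes for the three kinds of supervised training defined in Sec. 3.3.

Firstly, we prove that MRP maps features that occur together to a common direction. After fine-tuning, its test risk is $e^{-\Omega(N/n)}$, which is optimal up to the constant in the exponent (Theorems 1 and 2).

Secondly, we prove that a supervised learner that generalizes well must ignore most of its data. This holds for arbitrary distributions and hypothesis classes (Theorem 3). On multi-view data, the same mechanism forces test risk $\Omega(n/N)$, even with masking augmentation (Theorem 4). The sample complexities of MRP and SL therefore grow as $\log(1/\varepsilon)$ and $1/\varepsilon$ respectively.

Thirdly, under a standard cryptographic assumption, we exhibit a constant gap in test error that survives any polynomial amount of labeled data and training time. It applies to every network with a trainable skip connection from the easy feature and a bounded remaining branch (Theorem 5).

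## 2 Related Works

**SSL approaches.** MRP methods predict hidden pixels (He et al., 2022) or hidden latent features (Baevski et al., 2022). Amos et al. (2024) found that pretraining on the downstream inputs alone also greatly improves sequence classifiers.

**SSL analysis.** Blum and Mitchell (1998), Lee et al. (2021) and Ge et al. (2023) show that additional unlabeled data save labels. Our upper bound uses the co-training idea of Blum and Mitchell that labels can travel between views that occur together.

The closest comparisons with SL each fix the supervised model:

- Pan et al. (2023) treat a two-layer CNN.
- Jones-McCormick et al. (2025) obtain an exponential gain from pretraining for a single-index model trained by online SGD.
- Coser et al. (2026) show that mean-pooled supervision can be locally blind to some attention directions.

Medina Moreira et al. (2026) separate masked from unmasked reconstruction, and Korchinski et al. (2026) compare latent targets with token targets. We know of no earlier same-data separation that allows arbitrary supervised architectures.

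**SL analysis.** Ng and Jordan (2001) and Wager et al. (2014) show that generative training and dropout can speed up linear classifiers. Song et al. (2017) and Pezeshki et al. (2021) argue that fitted labels starve the remaining features. Theorem 3 is an architecture-free form of that idea.

Our tools have known sources. Lemma 2 contains the familiar stability of Gibbs algorithms (cf. Raginsky et al., 2016) and of stable compression schemes (Bousquet et al., 2020). Random subpopulation frequencies come from Feldman (2020). Integrating a Margulis–Russo derivative over a random bias is used in fingerprinting arguments (Dwork et al., 2015). Intermediate targets are known to make parities learnable (Wies et al., 2023).

## 3 Problem Setup

We first describe the data, then MRP, and then the supervised learners. Throughout, $c,C>0$ are absolute constants, $n\ge100$, and $\mathrm{TV}$ is total variation distance. Labels are signs, and a real-valued classifier $F$ errs on $(X,y)$ if $yF(X)\le0$.

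### 3.1 Multi-View Data Distribution

We use a two-class, two-patch version of multi-view data. An image contains a foreground object of class $y$ and a faint background object of class $b$. An object is seen through a common feature $v_0$ or through one of many rarer features $v_j$.

**Definition 1 (Multi-view data).** Let $v_0,\dots,v_{d-1}$ be an orthonormal basis of $\mathbb R^d$, let $\gamma=1/4$, and let $\rho_j\in[0,1]$. Draw a kind and an index $j$ from an arbitrary distribution. Given these, draw independent signs $y,b,\omega$, where $y$ and $b$ are uniform and $\mathbb E\omega=\rho_j$. The label is $y$, and the image $X=(x_1,x_2)$ is as follows.

| Kind | $x_1$ | $x_2$ |
|---|---|---|
| multi-view, $j\ge0$ | $(y+\gamma b)v_0$ | $yv_j$ |
| cluttered, $j\ge1$ | $(y+\gamma b)v_0$ | $\gamma b\omega v_j$ |
| single-view, $j=0$ | $(y+\gamma b)v_0$ | absent |
| single-view, $j\ge1$ | absent | $yv_j$ |

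Call a multi-view image with $j=0$ *plain*. Call an index $j\ge1$ *anchored* if $\rho_j\ge1/2$ and the two-patch images with index $j$ have probability at least $1/n$. The family $\mathfrak F_n$ consists of the distributions in which

1. plain images have probability at least $0.95$, and
2. every $j\ge1$ that occurs in single-view images is anchored.

At most $n$ indices are anchored. Whenever the first patch is present, it determines the label. Thus a rare feature is needed only in single-view images, although its meaning can be learned from the other images. An absent patch counts as zero in sums.

### 3.2 Mask-Reconstruction Pretraining Framework

**Network Architectures.** The encoder is a linear convolution with sum pooling, $H(X)=W(x_1+x_2)$, where $W\in\mathbb R^{d\times d}$. The decoder is fixed to the identity.

**Pretraining of MRP on Pretext Task.** Let $\epsilon_1,\epsilon_2$ be independent Bernoulli variables with any mean $\theta\in(0,1)$, and write $\epsilon X=(\epsilon_1x_1,\epsilon_2x_2)$. We run gradient descent on

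$$
L_{\rm pre}(W)=\frac1{2\theta(1-\theta)N}\sum_{i=1}^N\mathbb E_\epsilon\sum_{p\text{ present}}(1-\epsilon_p)\,\|x_{i,p}-H(\epsilon X_i)\|^2+\frac\lambda2\|W\|_F^2. \tag{1}
$$

**Fine-tuning of MRP on Classification Downstream Tasks.** We set $F(X)=\langle u,H(X)\rangle$ and run gradient descent on the average cross-entropy $\log(1+e^{-yF(X)})$. The learning rates are $\eta_1\ge0$ for $W$ and $\eta_2>0$ for $u$. The *residual* of an example is $\zeta=1/(1+e^{yF(X)})$.

### 3.3 Supervised Learning Framework

Let $F$ range over an arbitrary hypothesis class. Let $\ell(F,z)\ge0$ be any loss that is at least $1/2$ when $F$ errs on the labeled example $z$. Write $z^{(1)}$ for $z$ with its second patch removed. For a sample $S=(z_i)_{i\le N}$, the objective is

$$
J_S(F)=\sum_{i=1}^N\big[\ell(F,z_i)+\kappa\,\ell(F,z_i^{(1)})\big]+\mathcal R(F),\qquad\kappa\ge0. \tag{2}
$$

The regularizer $\mathcal R$ is arbitrary, and it may depend on all the labels and second patches in $S$.

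This form covers masking augmentation. The constant $\kappa$ is the probability of keeping only the first patch, divided by the probability of keeping both. All terms in which the first patch is hidden go into $\mathcal R$.

**Definition 2 (Objective-based learners).**

- A *Gibbs learner* samples $F$ from the law proportional to $e^{-\beta J_S(F)}\nu(dF)$, for any prior $\nu$ and any $\beta\ge1$. Put $\ell^\circ=\ell$.
- A *minimizer* outputs the first minimizer of $J_S$ in a fixed ordering of the class. Put $\ell^\circ=\mathbf 1\{\ell>0\}$ and $\beta=1$.

We assume that these outputs exist. The *test risk* is $\mathbb E\,\ell^\circ(F,z)$ for a fresh example $z$.

Gibbs learners include Bayesian neural networks and Langevin training at equilibrium. Minimizers include empirical risk minimization with the 0–1 loss, whose risk is the test error. They also include hinge-loss and maximum-margin training, whose risk is the margin error $\Pr[yF(X)<1]$.

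**Definition 3 (First-order learners).** Take any network $F$ that acts on one image at a time. At each step, a minibatch of training images and their masks is chosen independently of the data and the weights. Residuals below a precision $\delta\in(0,1)$ are set to zero. The optimizer sees the data only through the minibatch sums $\sum\zeta\,y\nabla F(X)$, and it may update its state by any rule.

An input is *effective* if its first patch is visible and its residual is nonzero. Let $B$ be the expected number of effective inputs in the whole run.

This covers SGD and Adam with any initialization and any number of epochs. A residual is at most the cross-entropy. So $\delta B$ is at most the expected total training loss on inputs that show the common feature in their first patch.

## 4 Main Results

We first describe what MRP learns. We then compare it with SL, first in sample complexity and then in running time.

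### 4.1 Feature Learning Process of Pretraining

**Assumption 1.** The $N\ge Cn\log n$ images are i.i.d. from some $\mathcal D\in\mathfrak F_n$. Pretraining uses $\lambda=10^{-3}/n$, starts at $W=0$, and takes $T\ge Cn\log n$ steps of size $1/4$.

**Theorem 1.** *Under Assumption 1, $\|W^{(T)}-W^*\|\le0.005$, where $W^*$ minimizes (1). With probability at least $1-e^{-cN/n}$:*

*(a) $W^*v_0=a_0v_0+e$, where $a_0\in[0.9,1]$, $e\perp v_0$ and $\|e\|\le0.06$.*

*(b) For every $j\ge1$, $W^*v_j=a_jv_0$ with $a_j\in[-0.05,1.05]$.*

*(c) For every anchored $j$, $a_j\ge0.4$.*

The proof is in Appendix C. The encoder sends all useful features to nearly the same direction. It does so even for a feature that has appeared only in background objects, where it is independent of the label.

### 4.2 Benefit Justification of MRP on Downstream Tasks

**Assumption 2.** Fine-tuning uses the labels of any nonempty subset of the same $N$ images. It starts from $u=0$ and $W=W^{(T)}$, and takes at least one step. The encoder stays within operator norm $0.005$ of $W^{(T)}$, as it does when $\eta_1$ is small enough.

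**Theorem 2 (Test performance of MRP).** *Suppose Assumptions 1 and 2 hold. Let $A>0$ be $\eta_2$ times the sum, over all steps, of the average residual. With probability at least $1-e^{-cN/n}$,*

$$
yF(X)\ge A/10\qquad\text{for every }(X,y)\text{ in the support of }\mathcal D.
$$

*After one step with $\eta_2=N/n$, the expected test error, margin error and cross-entropy are all at most $e^{-cN/n}$.*

The proof is in Appendix C. No algorithm has an essentially better rate. To see this, give one feature of unknown sign probability $1/n$ as a multi-view image and $1/n$ as a single-view image. It is absent from the sample with probability $(1-2/n)^N$. Hence some choice of its sign forces error at least $(1-2/n)^N/(2n)=e^{-O(N/n)}$.

We now turn to SL. The next theorem makes no assumption on the data. Let $\mathcal D_0$ and $\mathcal D_j^\pm$ be arbitrary distributions of labeled examples, and let $\pi_0,\dots,\pi_m$ be probabilities summing to one. Define

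$$
\mathcal D_w=\pi_0\mathcal D_0+\sum_{j=1}^m\pi_j\big(w_j\mathcal D_j^++(1-w_j)\mathcal D_j^-\big).
$$

**Theorem 3 (Low risk forces insensitivity).** *Take an objective-based learner with $\kappa=0$ and a fixed regularizer. Let $L(w)$ be its test risk with $N$ samples from $\mathcal D_w$. Let $P_w$ be the law of its output with $N+1$ samples.*

*Draw the log-odds $\log\frac{w_j}{1-w_j}$ independently and uniformly from $[-\Gamma,\Gamma]$. Let $\Delta_j(w)$ be the largest total variation distance between two laws obtained from $P_w$ by resetting $w_j$ within this range. Then*

$$
\mathbb E_w\sum_{j=1}^m\Delta_j(w)\le2\Gamma\beta(N+1)\,\mathbb E_wL(w).
$$

The proof is in Appendix D. For $\Gamma=2\log(N+1)$, the two ends of the range give laws within $1/(N+1)$ of those for $w_j=0$ and $w_j=1$. So, apart from $O(\beta NL\log N)$ exceptions on average, any one subpopulation can be replaced entirely with little effect on the trained network. The size of the network plays no role in this bound.

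For first-order learners, $B$ takes the place of $NL$. A simple architectural condition keeps it bounded for all time.

**Lemma 1.** *Suppose $F(X)=a\langle v_0,x_1\rangle+g(X)$, where $g$ is any network with $|g|\le G$. Suppose the scalar $a$ starts at zero and is updated by $a\leftarrow a+\eta\sum\zeta\,y\langle v_0,x_1\rangle$ on minibatches of size at most $M$. Then, however $g$ is trained,*

$$
B\le M+\frac{2(G+\log(1/\delta))}{\eta\delta}.
$$

This bound does not depend on $n$, on $N$, on the size of $g$, or on the training time.

**Theorem 4 (Test performance of SL).** *Let $N\ge n$ and $d\ge n/50$.*

*(a) Every objective-based learner has test risk at least $\dfrac{c\,n}{\beta(1+\kappa)N}$ on some $\mathcal D\in\mathfrak F_n$.*

*(b) Every first-order learner with $B\le n/1000$ throughout $\mathfrak F_n$ has expected test error at least $cn/N$ on some $\mathcal D\in\mathfrak F_n$.*

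*Each bound holds on average over an explicit random choice of $\mathcal D$ that does not depend on the learner.*

The proof is in Appendix E. For fixed $\beta$ and $\kappa$ and small $\varepsilon$, Theorems 2 and 4 give the separation

$$
N_{\rm MRP}(\varepsilon)=O\big(n\log(n/\varepsilon)\big),\qquad N_{\rm SL}(\varepsilon)=\Omega(n/\varepsilon).
$$

For example, take $N=n\log^2n$. MRP with one label has risk $n^{-\Omega(\log n)}$, while SL with all $N$ labels has risk $\Omega(1/\log^2n)$.

The lower bound is tight up to a logarithm when $d=O(n)$. The data are linearly separable, so 0–1 loss minimization over halfspaces has error $O(d\log N/N)$ by the usual VC bound.

**Discussion on the Mechanism.** Pan et al. (2023) attribute the benefit of MRP to an encoder that captures every feature, with at most one feature per kernel. In the proof of Theorem 4, the features are known coordinate axes up to sign. The supervised learner may therefore have such an encoder for free, and it still fails. In this model, the benefit comes from learning which features belong together.

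### 4.3 Computational Benefit of MRP

In Theorem 4, SL eventually catches up if it is given more data. We now make the rare features hard to learn from labels, so that polynomially more data do not help.

**Definition 4 (Hard multi-view data).** Let $n=n(k)$ be polynomial in $k$. Let $v_0$, $v_0'$ and $e_{j,l}$, for $j\le n$ and $l\le k$, be distinct coordinate vectors. Fix hidden features $s_1,\dots,s_n\in\{0,1\}^k$.

Draw $j\le n$ and $\xi\in\{0,1\}^k$ uniformly, and let $h=\langle s_j,\xi\rangle\in\mathbb Z$. The label $y$ is $(-1)^h$, flipped with probability $1/10$. The second patch is $x_2=\sum_l\xi_le_{j,l}$. With probability $1/2$ the first patch is $x_1=yv_0+hv_0'$, and otherwise it is absent.

The Bayes error is $1/20$. For MRP we use the encoder of Sec. 3.2 and the classifier

$$
F(X)=a\langle v_0,x_1\rangle+\tanh\Big(\sum_{l=0}^ku_l\,\phi\big(\langle v_0',H(X)\rangle-l\big)\Big),\qquad\phi(t)=\max(0,1-|t|). \tag{3}
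$$

**Assumption 3 (Learning parity with noise; Blum et al., 1993).** Let $s\in\{0,1\}^k$ be uniform. Consider polynomially many pairs $(\xi,(-1)^{\langle s,\xi\rangle})$, with $\xi$ uniform and each label flipped independently with probability $1/10$. No polynomial-time algorithm distinguishes them from uniformly labeled pairs with non-negligible advantage.

**Theorem 5.** *Consider Definition 4 as $k\to\infty$.*

*(a) For all $s_1,\dots,s_n$, MRP reaches test error $1/20+o(1)$ with probability $1-o(1)$. It uses $\mathrm{poly}(k)$ images, $\mathrm{poly}(k)$ gradient steps on (1), and one fine-tuning step for (3) on the same images.*

*(b) Suppose Assumption 3 holds and the $s_j$ are independent and uniform. Every polynomial-time first-order learner, with any polynomial number of labeled images, has expected test error at least*

$$
\frac14-\frac B{2n}-o(1).
$$

The proof is in Appendix F. Lemma 1 also holds for these data. Fix $G,M,\eta,\delta$ and let $n\to\infty$. Then every network covered by that lemma stays at chance on single-view images, with or without masking augmentation. This includes the network (3) trained from scratch.

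**Discussion on Scope.** Some restriction on SL is unavoidable. MRP is itself an algorithm that reads the labeled sample, and SGD on a purpose-built network can emulate general efficient learning algorithms (Abbe and Sandon, 2020). Theorems 4(b) and 5(b) show that such an emulation must keep incurring loss on $\Omega(n)$ trivially classifiable inputs.

Theorem 4(a) bounds the learner's own criterion, which can exceed its classification error. It says nothing useful about exact minimizers of a loss that never vanishes. Lemma 1 excludes weight decay on the skip weight. We do not treat batch normalization, Mixup or pixel noise, and we report no experiments.

## 5 Conclusion

We proved that, on the same multi-view data, MRP can need exponentially fewer samples than SL. The lower bound permits any architecture, any regularizer and masking augmentation. End-to-end training extracts information from an image only to the extent that the image causes loss, so an accurate classifier learns little from most images. Reconstruction continues to learn from them. Under a standard hardness assumption, the same effect produces a superpolynomial gap in training time.

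## References

- E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.
- Z. Allen-Zhu, Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816, 2020.
- I. Amos, J. Berant, A. Gupta. Never train from scratch. ICLR, 2024.
- A. Baevski et al. data2vec. ICML, 2022.
- A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO, 1993.
- A. Blum, T. Mitchell. Combining labeled and unlabeled data with co-training. COLT, 1998.
- O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.
- O. Coser, L. Zollo, P. Soda, A. Orvieto. Towards understanding self-pretraining for sequence classification. arXiv:2605.21070, 2026.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
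- V. Feldman. Does learning require memorization? A short tale about a long tail. STOC, 2020.
- J. Ge, S. Tang, J. Fan, C. Jin. On the provable advantage of unsupervised pretraining. arXiv:2303.01566, 2023.
- K. He et al. Masked autoencoders are scalable vision learners. CVPR, 2022.
- T. Jones-McCormick, A. Jagannath, S. Sen. Provable benefits of unsupervised pre-training and transfer learning via single-index models. ICML, 2025.
- D. Korchinski, A. Favero, M. Wyart. Learn from your own latents and not from tokens. arXiv:2605.27734, 2026.
- J. Lee, Q. Lei, N. Saunshi, J. Zhuo. Predicting what you already know helps. NeurIPS, 2021.
- J. Medina Moreira, L. Bardone, L. Zdeborová. The hidden advantage of mask resampling. arXiv:2610.01578, 2026.
- A. Ng, M. Jordan. On discriminative vs. generative classifiers. NeurIPS, 2001.
- J. Oh, C. Yun. Provable benefit of Cutout and CutMix for feature learning. NeurIPS, 2024.
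- J. Pan, P. Zhou, S. Yan. Towards understanding why mask reconstruction pretraining helps in downstream tasks. ICLR, 2023. arXiv:2206.03826.
- M. Pezeshki et al. Gradient starvation. NeurIPS, 2021.
- M. Raginsky, A. Rakhlin, M. Tsao, Y. Wu, A. Xu. Information-theoretic analysis of stability and bias of learning algorithms. ITW, 2016.
- J. Song, R. Stewart, S. Zhao, S. Ermon. On the limits of learning representations with label-based supervision. arXiv:1703.02156, 2017.
- S. Wager, W. Fithian, S. Wang, P. Liang. Altitude training. NeurIPS, 2014.
- N. Wies, Y. Levine, A. Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. ICLR, 2023.

## Appendix A: Outline of Appendix

Appendix B bounds the influence of examples on a supervised learner. Appendix C analyzes MRP. Appendices D and E integrate the influence bounds along paths between data distributions. Appendix F proves the computational separation.

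## Appendix B: Some Technical Results

Write $Q[J]$ for the output law of an objective-based learner with objective $J$, and put $Q_S=Q[J_S]$.

**Lemma 2.** *Let $f\ge0$ be a function on the hypothesis class. For a Gibbs learner,*

$$
\mathrm{TV}(Q[J],Q[J+f])\le\min\{1,\ \beta\,\mathbb E_{Q[J]}f\}.
$$

*For a minimizer, if $f$ vanishes at the output for $J$, then the output for $J+f$ is the same.*

*Proof.* In the Gibbs case, the density of $Q[J+f]$ with respect to $Q[J]$ is $e^{-\beta f}/\mathbb E e^{-\beta f}\ge e^{-\beta f}$. The two laws therefore share mass at least $\mathbb Ee^{-\beta f}\ge1-\beta\,\mathbb Ef$.

Now let $F$ be the first minimizer of $J$, and suppose $f(F)=0$. Then $F$ minimizes $J+f$, and $\min(J+f)=\min J$. Since $f\ge0$, every minimizer of $J+f$ also minimizes $J$. So $F$ is still the first. ∎

For a first-order learner, define *run $j$* to use the same data and randomness as the real run, with one change. It sets the residual to zero on every input that comes from an image of index $j$ and has its first patch visible.

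**Lemma 3.** $\sum_{j\ge1}\Pr[\text{run }j\text{ and the real run have different outputs}]\le B$.

*Proof.* By induction on the steps, the two runs agree until the real run meets an effective input of index $j$. The probability that it ever does is at most the expected number of such inputs. Sum over $j$. ∎

**Proof of Lemma 1.** In Definitions 1 and 4, $y\langle v_0,x_1\rangle\ge3/4$ when the first patch is visible, and it is zero otherwise. So $a$ never decreases, and each effective input increases it by at least $3\eta\delta/4$.

An effective input has $\zeta\ge\delta$. Hence

$$
3a/4-G\le yF(X)\le\log(1/\delta).
$$

Thus $a\le\frac43(G+\log(1/\delta))$ at the start of any step that contains an effective input. At most $\frac{16}9(G+\log(1/\delta))/(\eta\delta)$ effective inputs precede such a step, and the step itself contains at most $M$. ∎

## Appendix C: Proofs of Theorems 1 and 2

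### C.1 Proof of Theorem 1

**Convergence.** Images with one patch contribute a constant to (1). Let $I$ index the two-patch images. Averaging over the masks gives, up to a constant,

$$
L_{\rm pre}(W)=\frac1{2N}\sum_{i\in I}\big(\|x_{i,1}-Wx_{i,2}\|^2+\|x_{i,2}-Wx_{i,1}\|^2\big)+\frac\lambda2\|W\|_F^2. \tag{4}
$$

The gradient is $W(\Sigma+\lambda\,\mathrm{Id})-K$, where

$$
\Sigma=\frac1N\sum_{i\in I}(x_{i,1}x_{i,1}^\top+x_{i,2}x_{i,2}^\top),\qquad K=\frac1N\sum_{i\in I}(x_{i,1}x_{i,2}^\top+x_{i,2}x_{i,1}^\top).
$$

The eigenvalues of $\Sigma+\lambda\,\mathrm{Id}$ lie in $[\lambda,3]$, and $\|K\|_F\le2.5$. Hence $W^*=K(\Sigma+\lambda\,\mathrm{Id})^{-1}$, and

$$
\|W^{(T)}-W^*\|_F\le(1-\lambda/4)^T\cdot2.5/\lambda\le0.005.
$$

For $i\in I$, write $x_{i,1}=p_iv_0$ and $x_{i,2}=q_iv_{j_i}$. Then $|p_i|\in\{3/4,5/4\}$ and $|q_i|\in\{1/4,1\}$. The matrix $\Sigma$ is diagonal in the feature basis. Put $\Lambda=\lambda N=N/(1000n)$.

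**The common feature.** By Hoeffding's inequality, at least $0.94N$ images are plain, except with probability $e^{-cN}$. Let $I_0\subseteq I$ index them. For $i\in I_0$, put $t_i=p_iq_i\in\{3/4,5/4\}$. Then

$$
W^*v_0=\frac{\sum_{i\in I_0}2t_i\,v_0+\sum_{i\in I\setminus I_0}p_iq_i\,v_{j_i}}{\sum_{i\in I_0}(1+t_i^2)+\sum_{i\in I\setminus I_0}p_i^2+\Lambda}. \tag{5}
$$

Here $2t_i/(1+t_i^2)\in[0.96,1]$. The first sum in the denominator is at least $1.468N$, and the other two terms total at most $0.094N$. Therefore

$$
1\ge a_0\ge0.96\cdot\frac{1.468}{1.562}>0.9,\qquad\|e\|\le\frac{0.06\cdot1.25}{1.468}<0.06.
$$

This proves (a).

**The other features.** For $j\ge1$, let $D_j=\sum_{i\in I:\,j_i=j}q_i^2$. Then $W^*v_j=a_jv_0$, where

$$
a_j=\frac{\sum_{i\in I:\,j_i=j}p_iq_i}{D_j+\Lambda}. \tag{6}
$$

If $D_j=0$, then $a_j=0$. Otherwise, condition on the kinds and indices of all images, which fixes every $|q_i|$. The terms $p_iq_i$ are then independent and bounded in absolute value by $\frac54|q_i|$. Their mean is $q_i^2$ for a multi-view image and $\rho_jq_i^2$ for a cluttered image. So the conditional mean $\bar a_j$ of $a_j$ satisfies

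$$
\rho_j\frac{D_j}{D_j+\Lambda}\le\bar a_j\le1.
$$

Hoeffding's inequality and $(D_j+\Lambda)^2\ge4D_j\Lambda$ give

$$
\Pr[|a_j-\bar a_j|>0.05]\le2\exp\Big(-\frac{2(0.05)^2(D_j+\Lambda)^2}{(25/4)D_j}\Big)\le2e^{-0.003\Lambda}.
$$

At most $N$ indices have $D_j>0$, so a union bound proves (b).

By the Chernoff bound, each of the at most $n$ anchored indices occurs in at least $N/(2n)$ two-patch images, except with probability $e^{-N/(8n)}$. In that case $D_j\ge N/(32n)\ge31\Lambda$, so $\bar a_j\ge0.48$. This proves (c).

The total failure probability is at most $e^{-cN}+2Ne^{-0.003\Lambda}+ne^{-N/(8n)}$. For $N\ge Cn\log n$, this is at most $e^{-c'N/n}$ for an absolute constant $c'>0$. ∎

### C.2 Proof of Theorem 2

Work on the event of Theorem 1, and take any $(X,y)$ in the support of $\mathcal D$. We claim that the $v_0$-component of $yW^*(x_1+x_2)$ is at least $0.4$.

If the first patch is present, it contributes at least $0.75\cdot0.9=0.675$, and the second patch contributes at least $-1.05/4$. If the first patch is absent, the index is anchored, and the claim follows from (c).

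The component orthogonal to $v_0$ has norm at most $2.25\cdot0.06=0.135$.

Every encoder $W$ used in fine-tuning has $\|W-W^*\|\le0.01$, and $\|x_1+x_2\|\le2.25$. So every vector $yW(x_1+x_2)$ has $v_0$-component at least $0.37$ and orthogonal component of norm at most $0.16$. Any two such vectors have inner product at least $0.37^2-0.16^2>0.1$.

Gradient descent from $u=0$ makes $u$ a nonnegative combination of such vectors, with coefficients summing to $A$. Hence $yF(X)\ge A/10$.

The first step has $A=\eta_2/2$ and leaves $W$ unchanged. With $\eta_2=N/n$, all margins on the good event are at least $N/(20n)\ge1$, and the cross-entropy is at most $e^{-N/(20n)}$.

On every sample, (5) and (6) give $\|W^*v_0\|\le4/3$ and $|a_j|\le5$. So $\|H(X)\|\le C$, and the cross-entropy is always at most $CN/n$. Multiplying this by the failure probability and decreasing $c$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

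Fix a measurable set $E$ of hypotheses, and put $\psi(w)=P_w(E)$. This is a polynomial in $w$. The objective is symmetric in the examples, so the product rule gives

$$
\frac{\partial\psi}{\partial w_j}=(N+1)\,\pi_j\,\mathbb E\big[Q_{S+Z^+}(E)-Q_{S+Z^-}(E)\big].
$$

Here $S\sim\mathcal D_w^N$ and $Z^\pm\sim\mathcal D_j^\pm$ are independent, and $S+Z$ denotes $S$ with $Z$ appended.

Let $\ell_j^\pm(w)$ be the expectation of $\ell^\circ(F,Z^\pm)$ for $F\sim Q_S$. Comparing both laws with $Q_S$ by Lemma 2 yields

$$
\Big|\frac{\partial\psi}{\partial w_j}\Big|\le\beta(N+1)\,\pi_j(\ell_j^++\ell_j^-).
$$

Let $t_j$ be the log-odds of $w_j$. Since $dw_j/dt_j=w_j(1-w_j)$,

$$
\Big|\frac{\partial\psi}{\partial t_j}\Big|\le\beta(N+1)L_j(w),\qquad L_j(w):=\pi_j\big(w_j\ell_j^++(1-w_j)\ell_j^-\big).
$$

The right side does not depend on $E$. Integrating over $t_j\in[-\Gamma,\Gamma]$ gives

$$
\Delta_j(w)\le2\Gamma\beta(N+1)\,\mathbb E_{w_j}L_j(w).
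$$

Average over the other coordinates, sum over $j$, and use $\sum_jL_j(w)\le L(w)$. ∎

## Appendix E: Proof of Theorem 4

### E.1 The hard distributions

Let $m=\lfloor n/100\rfloor\ge n/200$ and $\mu=1/(10N)$. Let $e_0,\dots,e_m$ be coordinate vectors, with $v_0=e_0$. Each index $1\le j\le m$ has a parameter $r_j\in[-1/2,1/2]$ and is either *active* or *dormant*. Active indices have $r_j=\pm1/2$. Put $v_j=\operatorname{sign}(r_j)e_j$ and $\rho_j=|r_j|$, with $\operatorname{sign}(0)=1$.

The probabilities of the kinds are as follows:

- Cluttered images of index $j$ have probability $1/n$, for each $1\le j\le m$.
- Single-view images of index $0$ have probability $1/100$.
- Single-view images of index $j$ have probability $\mu$ if $j$ is active, and $0$ otherwise.
- Plain images take the remaining probability, which exceeds $0.95$.

All these distributions belong to $\mathfrak F_n$.

The cluttered examples of index $j$ form a set $\mathcal C_j$ of eight examples, indexed by signs $(y,\xi,\sigma)$:

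$$
X=\big((y+\gamma\xi\sigma)e_0,\ \gamma\xi e_j\big),\qquad\text{with probability }\frac{1+r_j\sigma}{8n}\ge\frac1{16n}. \tag{7}
$$

For $z\in\mathcal C_j$, let $\bar z$ be the example with $\sigma$ reversed. It has the same label and the same second patch as $z$.

### E.2 Objective-based learners

Choose the parameters independently over $j$. With probability $1/2$, the index is dormant and $r_j$ is uniform on $[-1/2,1/2]$. Otherwise it is active and $r_j$ has a uniform sign. Let $\bar L$ be the test risk averaged over this choice, and put $\beta'=\beta(1+\kappa)$.

**Step 1: the total influence is bounded by the risk.** Define

$$
\tau(S,z)=\min\big\{1,\ \beta'\,\mathbb E_{F\sim Q_S}[\ell^\circ(F,z)+\ell^\circ(F,z^{(1)})]\big\},\qquad\tau_j(S)=\max_{z\in\mathcal C_j}\tau(S,z).
$$

Suppose $S'$ is obtained from $S$ by replacing one example $z\in\mathcal C_j$ with $\bar z$. The regularizer is unchanged. Adding the loss terms of $\bar z$ to $J_S$ therefore gives the same objective as adding those of $z$ to $J_{S'}$. Two applications of Lemma 2 give

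$$
\mathrm{TV}(Q_S,Q_{S'})\le\tau(S,\bar z)+\tau(S',z). \tag{8}
$$

Each $z\in\mathcal C_j$ has probability at least $1/(16n)$. Each $z^{(1)}$ is one of the four single-view examples of index $0$. Each of those has probability $1/400$ and arises from $2m$ cluttered examples. Since $800m\le16n$,

$$
\sum_j\mathbb E\,\tau_j\le\beta'\,\mathbb E\sum_j\sum_{z\in\mathcal C_j}\big[\ell^\circ(F,z)+\ell^\circ(F,z^{(1)})\big]\le16\beta'n\bar L. \tag{9}
$$

**Step 2: small influence hides the sign of a feature.** Let $X_j$ be the image whose first patch is absent and whose second patch is $e_j$. Define

$$
\varphi(S)=Q_S\{F:F(X_j)>0\},\qquad\psi_j(r)=\mathbb E[\varphi(S)\mid j\text{ dormant},\ r_j=r].
$$

Write $\mathbb E_r$ for expectation under this conditioning. Only the probabilities in (7) depend on $r$, so

$$
\psi_j'(r)=\frac1{8n}\sum_{i=1}^N\sum_{z\in\mathcal C_j}\sigma(z)\,\mathbb E_r[\varphi(S)\mid z_i=z].
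$$

Pair $z$ with $\bar z$ and apply (8). Then use $1/(8n)\le2\Pr[z_i=z]$. This gives

$$
|\psi_j'(r)|\le\frac1{8n}\sum_i\sum_{z\in\mathcal C_j}\mathbb E_r[\tau(S,\bar z)\mid z_i=z]\le2\,\mathbb E_r[N_j\tau_j],
$$

where $N_j\sim\mathrm{Bin}(N,1/n)$ counts the training examples in $\mathcal C_j$.

Since $\tau_j\le1$, we have $N_j\tau_j\le6(N/n)\tau_j+(N_j-6N/n)_+$. Apply the inequality $(x-a)_+\le x^2/(4a)$ with $x=N_j-N/n$ and $a=5N/n$. It shows that the last term has mean at most $1/20$. Hence

$$
|\psi_j'(r)|\le12(N/n)\,\mathbb E_r\tau_j+0.1.
$$

Put $d_j=|\psi_j(1/2)-\psi_j(-1/2)|$. Integrating over $r$ gives the expectation conditional on $j$ being dormant, an event of probability $1/2$. So $d_j\le24(N/n)\,\mathbb E\tau_j+0.1$. By (9),

$$
\sum_jd_j\le384\beta'N\bar L+0.1m. \tag{10}
$$

**Step 3: a hidden sign causes errors.** Activating $j$ moves probability $\mu$ between kinds. It therefore changes the law of the sample by at most $N\mu=0.1$ in total variation.

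When $j$ is active, $X_j$ has probability $\mu/2$ and label $\operatorname{sign}(r_j)$. If $r_j=1/2$, the learner errs on it with probability at least $0.9-\psi_j(1/2)$. If $r_j=-1/2$, it errs with probability at least $\psi_j(-1/2)-0.1$. Each of these two active cases has probability $1/4$.

The test error is at most twice the test risk. Using (10),

$$
2\bar L\ge\frac\mu8\sum_j(0.8-d_j)\ge\frac{0.7m}{80N}-4.8\beta'\bar L.
$$

Since $\beta'\ge1$, this gives $\bar L\ge m/(800\beta'N)$, which proves (a).

### E.3 First-order learners

Make every index active, with independent uniform signs. Modify run $j$ so that it also ignores the single-view images of index $j$. This changes the run with probability at most $N\mu=0.1$.

From the images of index $j$, the modified run uses only the labels and second patches in (7). Their law does not depend on $r_j$. So its output is independent of $\operatorname{sign}(r_j)$, and it errs on a fresh single-view image of index $j$ with probability at least $1/2$.

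By Lemma 3, the real run has expected test error at least

$$
\mu(0.4m-B)\ge\frac{n}{10^4N}.
$$

This proves (b). ∎

## Appendix F: Proof of Theorem 5

### F.1 Pretraining and fine-tuning

Take $N=n^2k^6$ and $\varepsilon=k^{-2}$. Pretrain from $W=0$ with $\lambda=0$ and step size $1/(3k^2)$. Formula (4) still holds, and the rows of $W$ evolve separately.

The row $w=W^\top v_0'$ follows gradient descent on

$$
\frac1{2N}\sum_{i\in I}\big[(h_i-\langle w,x_{i,2}\rangle)^2+\langle w,x_{i,1}\rangle^2\big].
$$

This objective vanishes at $w^*=\sum_{j,l}s_{j,l}e_{j,l}$. The iterates stay in the span of the $e_{j,l}$, which is orthogonal to all first patches.

On that span, the expected Hessian is block diagonal. Each block equals

$$
\frac1{2n}\mathbb E\,\xi\xi^\top\succeq\frac1{8n}\mathrm{Id}.
$$

The empirical Hessian deviates from it by at most $k^2/N$ in expected squared Frobenius norm. By Markov's inequality, its least eigenvalue is at least $1/(16n)$ with probability at least $1-256/k^4$. Its largest eigenvalue is at most $k$.

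So each step contracts $\|w-w^*\|$ by a factor of at most $1-1/(48nk^2)$. Since $\|w^*\|\le\sqrt{nk}$, after $O(nk^2\log(nk))$ steps the value $\hat h=\langle v_0',H(X)\rangle$ satisfies $|\hat h-h|\le\varepsilon$ on every image.

Now take one gradient step of size $10$ on the average cross-entropy of (3), starting from $a=0$ and $u=0$. The encoder does not move, and we obtain

$$
a=\frac{5|I|}N,\qquad u_l=5\hat u_l,\qquad\hat u_l=\frac1N\sum_iy_i\,\phi(\hat h_i-l).
$$

With probability $1-o(1)$ we have $a>1$, so all two-patch images are classified correctly.

Let $u_l^*=\mathbb E[y\,\mathbf 1\{h=l\}]=0.8(-1)^l\Pr[h=l]$. By Chebyshev's inequality and a union bound, all the empirical averages of $y\,\mathbf 1\{h=l\}$ are within $\varepsilon$ of $u_l^*$, except with probability

$$
\sum_l\frac{\Pr[h=l]}{N\varepsilon^2}=o(1).
$$

Since $\phi$ is 1-Lipschitz, it follows that $|\hat u_l-u_l^*|\le2\varepsilon$ for all $l$.

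On a test image, at most two of the values $\phi(\hat h-l)$ are nonzero. Also $|\hat u_l|\le1$. Hence $\sum_l\hat u_l\phi(\hat h-l)$ is within $2\varepsilon$ of $\hat u_h$, and within $4\varepsilon$ of $u_h^*$.

So the prediction on a single-view image with $h=l$ is $(-1)^l$ whenever $\Pr[h=l]>5\varepsilon$. The remaining levels have total probability at most $5(k+1)\varepsilon=o(1)$. The test error is therefore at most $1/20+o(1)$, which proves (a).

### F.2 The supervised lower bound

We build a distinguisher for Assumption 3. Given challenge pairs $(\xi,y)$, choose $j$ uniformly and sample all hidden features except $s_j$. Generate the images of the other indices directly. For the images of index $j$, take the second patches and labels from the challenge pairs.

Run $j$ never uses the first patch of an image of index $j$. It can therefore be simulated exactly in polynomial time, for any masks and any number of epochs. Finally, test its output on one further challenge pair, presented as a single-view image of index $j$.

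If the challenge labels are uniform, the test produces an error with probability at least $1/2$. By Assumption 3, this probability is at least $1/2-o(1)$ for noisy parity labels as well. Thus run $j$ has error at least $1/2-o(1)$ on single-view images of index $j$, on average over $j$.

By Lemma 3, the real run differs from run $j$ with probability at most $B/n$, again on average over $j$. Its single-view error is therefore at least $1/2-B/n-o(1)$. Half of all images are single-view, which proves (b). ∎
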